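# What kernel balancing weights leave unbalanced: efficiency and regret for individualized treatment regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based covariate balancing (KCB) weights are used in place of inverse propensity weights to learn treatment rules from observational data. We ask whether they evaluate rules as accurately as the weights they replace. Using an exact dual of the KCB problem, we answer this at the usual tuning, apart from one degenerate case. The weighted mean is efficient for every outcome regression in the kernel's Hilbert space if and only if the inverse propensity score lies *outside* that space. Otherwise it has an explicit bias of order $n^{-1/2}$. Root-$n$ estimation holds for all square-integrable regressions if and only if the inverse propensity score lies in the range of the kernel integral operator. With $p\ge3$ covariates and any kernel whose space contains the constants, maximizing the weighted value over linear rules has worst-case regret of larger order than $n^{-1/(p+1)}$, even when the central mean subspace is one-dimensional and known. This exponent is sharp, and a kernel adapted to the subspace removes its dependence on $p$.

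## 1 Introduction

An individualized treatment regime assigns treatment according to a patient's covariates. Direct methods learn one by maximizing a weighted average of observed outcomes. With known propensity scores, this average estimates the value of each rule at rate $n^{-1/2}$, and its maximizer over linear rules has regret of the same order (Kitagawa and Tetenov, 2018).

For observational studies, Son, Lila and Chan (2026) combine outcome-weighted learning with a reduction of the covariates to the central mean subspace of the treatment effect. They adjust for confounding in the full covariate space with the KCB weights of Wong and Chan (2018). Their analysis rests on mean-square convergence of these weights to the inverse propensity score $w^*$. Such convergence leaves open how much bias remains, and whether the full dimension returns through the weights.

Existing theory does not settle these points. Wong and Chan (2018) prove root-$n$ consistency of the weighted mean when the outcome regression lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H$, and develop distribution theory for a regression-augmented version. Kim and Wang (2026) obtain results of the same two kinds for compositional treatments. Hirshberg, Maleki and Zubizarreta (2019) prove efficiency for minimax linear weights, and Hirshberg and Wager (2021) and Chen et al. (2024) prove convergence of related weights. Those three papers measure imbalance over a fixed class of functions. KCB normalizes test functions by their empirical norm, and we show that this changes the conclusions. Kallus (2018) and Wang et al. (2022) tailor weights to a given rule or to given conditioning variables. The latter note that KCB carries no guarantee for such localized targets.

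We determine the first-order behavior of the KCB weighted mean. With $L$ the kernel integral operator, the results are as follows.

| Position of $w^*$ | Regression in $\mathcal H$ | Regression in $L^2$ |
|---|---|---|
| In the range of $L$ | root-$n$, explicit bias | root-$n$, explicit bias |
| In $\mathcal H$, outside that range | root-$n$, explicit bias | generically not root-$n$ |
| Outside $\mathcal H$ | efficient | generically not root-$n$ |

The last column matters for treatment rules, because a rule multiplies the regression by an indicator. For linear rules we find the best worst-case regret exponent over kernels whose spaces contain the constants. We also show that Theorem 1 of Son, Lila and Chan needs an additional tuning condition, without which it is false.

Section 2 gives the setting and Section 3 the dual problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Supplementary Material.

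## 2 Preliminaries

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb R^p$, $A\in\{-1,+1\}$ and $Y=Y(A)$. Let $\pi(a,x)=\Pr(A=a\mid X=x)$ and $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$. We write $P$ and $\mathbb P_n$ for population and sample averages, and $\|\cdot\|_2$ and $\|\cdot\|_n$ for the corresponding $L^2$ norms. The RKHS $\mathcal H$ has kernel $K$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $K_x=K(\cdot,x)$.

**Assumption 1 (Unconfoundedness and overlap).** The potential outcomes are independent of $A$ given $X$, are square-integrable, and have bounded conditional variances. Moreover, $\pi(a,x)\ge\eta>0$.

**Assumption 2 (Kernel).** The support $\mathcal X$ of $X$ is compact. The kernel is fixed and continuous, $0<K(x,x)\le1$, and $\mathcal H$ is dense in $L^2=L^2(P_X)$.

Both assumptions hold throughout. The arms are weighted separately, so we describe the arm $A=+1$. Put $T=1(A=+1)$, $\pi=\pi(+1,\cdot)$ and $w^*=1/\pi$. The imbalance of weights $w$ on a function $m$ is $I_w(m)=\mathbb P_n(Tw-1)m$. For $\lambda_1,\lambda_2>0$, the KCB weights are

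$$
\hat w=\arg\min_{w\succeq1}\Big[\sup_{m\in\mathcal H,\ \|m\|_n=1}\big\{I_w(m)^2-\lambda_1\|m\|^2\big\}+\lambda_2\mathbb P_nTw^2\Big].\tag{1}
$$

We write $I_n=I_{\hat w}$.

Define $Lm=P(mK_X)$ and $L_nm=\mathbb P_n(mK_X)$. Thus $L$ maps $L^2$ into $\mathcal H$, and $\langle Lm,f\rangle=P(mf)$. Let $\sigma$ and $\hat\sigma$ be the largest eigenvalues of $L$ and $L_n$ on $\mathcal H$. Set

$$
Q=\mathrm{Id}-L/\sigma,\qquad Q_n=\mathrm{Id}-L_n/\hat\sigma,\qquad |f|^2=\langle Qf,f\rangle,\qquad |f|_n^2=\langle Q_nf,f\rangle .
$$

The last two expressions define seminorms, and

$$
\|f\|^2=|f|_n^2+\|f\|_n^2/\hat\sigma.\tag{2}
$$

**Assumption 3 (Usual tuning).** $n\lambda_1\to c^2$ for some $c\in(0,\infty)$, and $\lambda_2=o(n^{-1/2})$.

**Assumption 4 (Nondegeneracy).** $Lw^*\ne\sigma w^*$.

Along subsequences, Assumption 3 covers the choice $\lambda_1\asymp\lambda_2\asymp n^{-1}$ of Wong and Chan. Assumption 4 excludes only the leading eigenfunctions of $L$. When $w^*\in\mathcal H$, it says that $|w^*|>0$. Membership in $\mathcal H$ is understood up to null sets.

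## 3 Dual form of the balancing problem

Approximate balance is known to be dual to penalized estimation of the propensity score (Zhao, 2019; Wang and Zubizarreta, 2020). We compute the penalty that corresponds to (1).

Let $\psi(y)=\sup_{w\ge1}(wy-w^2/2)$. It equals $y^2/2$ for $y\ge1$ and $y-1/2$ otherwise, so $\psi'(y)=\max(1,y)$. Put $\alpha(f)=\sqrt{\lambda_1}|f|_n$ and $\beta(f)=\lambda_2\|f\|_n^2$, and define

$$
\Omega_n(f)=\begin{cases}\alpha,&\alpha\ge\beta,\\ (\alpha^2+\beta^2)/(2\beta),&\alpha<\beta,\end{cases}
\qquad J_n(f)=\mathbb P_n\{T\psi(f)-f\}+\Omega_n(f).
$$

**Theorem 1.** *The function $J_n$ is convex and has a minimizer $\hat f\in\mathcal H$. The unique solution of (1) is $\hat w_i=\max\{1,\hat f(X_i)\}$. If $\alpha(\hat f)>\beta(\hat f)$, then*

$$
I_n(m)=-\sqrt{\lambda_1}\,\frac{\langle Q_n\hat f,m\rangle}{|\hat f|_n}\qquad\text{for all }m\in\mathcal H.\tag{3}
$$

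**Remark 1.** Section S4 shows that (3) holds with probability tending to one under Assumptions 3 and 4. On this event, $\hat w$ minimizes $\mathbb P_nTw^2$ subject to $w\succeq1$ and $|I_w(m)|\le\sqrt{\lambda_1}|m|_n$ for all $m$. The value of $\lambda_2$ then plays no role, and KCB acts as a form of Morozov's discrepancy principle (Engl, Hanke and Neubauer, 1996). It always spends its full allowance of imbalance, in the direction of $\hat f$. That direction converges if $w^*\in\mathcal H$. Otherwise it becomes orthogonal to every fixed function.

## 4 Theoretical results

### 4.1 Limit of the weights

**Theorem 2.** *Suppose $\lambda_1\to0$, $\liminf n\lambda_1>0$ and $\lambda_2\to\ell\in[0,\infty)$. Then*

$$
\mathbb P_nT(\hat w-w_\ell)^2\to_p0,\qquad w_\ell=\max\Big\{1,\frac1{\pi+\ell}\Big\}.
$$

*In particular, the limit is $w^*$ if and only if $\ell=0$.*

Theorem 1 of Son, Lila and Chan (2026) asserts the limit $w^*$ with no condition on $\lambda_2$. Its proof holds $\lambda_2$ fixed and replaces the sphere $\|m\|_n=1$ by a ball of $\mathcal H$, which changes the problem. In a trial with $\pi=1/2$ and $\lambda_2=1/2$, for example, the weights tend to $1$ rather than $2$. Theorem 2 recovers their conclusion when $\lambda_2\to0$, without requiring a continuous propensity score.

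### 4.2 Efficiency and bias

A rule $d:\mathcal X\to\{-1,+1\}$ has value $V(d)=\mathbb EY\{d(X)\}$, estimated by $\hat V(d)=\mathbb P_n\hat wY1\{A=d(X)\}$. Its efficient influence function is

$$
\varphi_d=\mu_{d(X)}(X)-V(d)+\frac{1\{A=d(X)\}}{\pi(A,X)}\{Y-\mu_A(X)\}.
$$

Write $I_{n,a}$ for the imbalance in arm $a$. Under Assumption 3,

$$
\hat V(d)-V(d)=\mathbb P_n\varphi_d+\sum_{a=\pm1}I_{n,a}\big(\mu_a1\{d=a\}\big)+o_p(n^{-1/2}).\tag{4}
$$

Indeed, the remainder is $\mathbb P_n\{\hat w-1/\pi(A,X)\}1\{A=d\}(Y-\mu_A)$. Given the covariates and treatments, it has mean zero and, by Theorem 2, variance $o_p(1/n)$. It therefore suffices to study $I_n$.

**Theorem 3.** *Under Assumptions 3 and 4, for every $m\in\mathcal H$,*

$$
\sqrt n\,I_n(m)\to_p\Gamma(m):=\begin{cases}0,&w^*\notin\mathcal H,\\[2pt] -c\,\langle Qw^*,m\rangle/|w^*|,&w^*\in\mathcal H.\end{cases}
$$

In the second case $\Gamma(w^*)=-c|w^*|\neq0$. Taking $d\equiv+1$ in (4) gives the following.

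**Corollary 1.** *Under Assumptions 3 and 4, if $\mu_{+1}\in\mathcal H$, then*

$$
\sqrt n\{\mathbb P_nT\hat wY-\mathbb EY(+1)\}\rightsquigarrow N\big(\Gamma(\mu_{+1}),\,P\varphi_{+1}^2\big).
$$

*The estimator is efficient for every $\mu_{+1}\in\mathcal H$ if and only if $w^*\notin\mathcal H$.*

For a nonconstant rule, the functions in (4) are usually discontinuous and so lie outside $\mathcal H$. For such functions, smoothness of $w^*$ is needed.

**Theorem 4.** *Suppose Assumptions 3 and 4 hold. If $w^*=Lq$ for some $q\in L^2$, then for every $m\in L^2$,*

$$
\sqrt n\,I_n(m)\to_p-\frac{c}{|w^*|}\,P\{(q-w^*/\sigma)m\}.
$$

*If there is no such $q$, then $\{m\in L^2:\sqrt nI_n(m)=O_p(1)\}$ is meagre in $L^2$.*

Hence no nondegenerate propensity score gives both efficiency on $\mathcal H$ and root-$n$ consistency on $L^2$. For smooth kernels, linear rules already reveal the cost of efficiency. Let $W^s$ denote the $L^2$ Sobolev space of order $s$.

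**Proposition 1.** *Suppose Assumption 3 holds, $w^*\notin\mathcal H$, and every member of $\mathcal H$ is the restriction of a function in $W^s(\mathbb R^p)$, where $s>p/2+1$. Then $\sqrt n\sup_S|I_n(1_S)|\to_p\infty$, where $S$ ranges over halfspaces.*

When $Y(+1)=1$ and $Y(-1)=0$, the quantity $\sup_S|I_n(1_S)|$ is the largest error of $\hat V$ over linear rules, up to $O_p(n^{-1/2})$.

### 4.3 Regret and dimension reduction

Let $\hat g$ be zero, or the least squares fit of $(\hat w-1)Y$ on $X$, with or without an intercept. Define

$$
\hat V_g(d)=\mathbb P_n\big[\hat w\{Y-\hat g(X)\}1\{A=d(X)\}+\hat g(X)\big].
$$

With the least squares fit, maximizing $\hat V_g$ is the problem that Son, Lila and Chan relax by the hinge loss. A linear rule $d_S$ equals $+1$ exactly on a halfspace $S$.

**Theorem 5.** *Let $X$ be uniform on the unit ball of $\mathbb R^p$, $p\ge3$, and let Assumption 3 hold.*

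*(a) Let $K$ be any kernel with $1\in\mathcal H$. There is a sequence of laws, with unit vectors $b_n$, such that:*

- *the propensity score is a smooth function of $b_n^\top x$ with values in $[1/4,3/4]$;*
- *the outcomes are bounded, and the derivatives of $\mu_{\pm1}$ of each order are bounded, uniformly in $n$;*
- *the central mean subspace of $\mu_{+1}-\mu_{-1}$ is $\mathrm{span}(b_n)$, and an optimal rule $d^*$ is a threshold on $b_n^\top x$;*
- *every maximizer $\hat d$ of $\hat V_g$ over linear rules, or over thresholds on $b_n^\top x$ alone, satisfies*

$$
n^{1/(p+1)}\{V(d^*)-V(\hat d)\}\to_p\infty .
$$

*(b) Fix $B\in\mathbb R^{p\times u}$ with orthonormal columns, and let $\lambda_2\asymp n^{-1}$. Balance with*

$$
K(x,x')=K_s(B^\top x,B^\top x')\,K_0(x,x').\tag{5}
$$

*Here $K_s$ is the normalized kernel of $W^s(\mathbb R^u)$, $s>u/2$, and $K_0$ satisfies Assumption 2 with an RKHS $\mathcal H_0$ that contains the affine functions. Along any sequence of laws with $1/\pi(a,x)$, $|Y|$ and $\|\mu_a\|_{\mathcal H_0}$ uniformly bounded,*

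$$
\sup_d|\hat V_g(d)-V(d)|=O_p\big(n^{-1/(2s+1)}\big),
$$

*where $d$ ranges over rules linear in $B^\top x$. The maximizer of $\hat V_g$ has regret of at most this order within that class.*

Take $B$ to be the identity, $\mathcal H_0$ a Sobolev space, and $s$ close to $p/2$. Part (b) then shows that the exponent in (a) is sharp. For $u<p$, it gives an exponent arbitrarily close to $1/(u+1)$, while treatment assignment may still depend on all covariates. Reducing the rule alone therefore leaves a curse of dimensionality in the weights. Passing the reduction to the balancing kernel removes it.

## 5 Examples

**Sobolev kernels.** A logistic propensity score has a smooth reciprocal, which belongs to $\mathcal H$. Under Assumptions 3 and 4, the weighted mean is therefore asymptotically biased for every regression outside one hyperplane of $\mathcal H$. For those regressions, Wald intervals based on the efficient variance undercover.

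**Gaussian kernels.** Suppose $\mathcal X$ has an interior point and $\pi$ is a continuous function of fewer than $p$ linear combinations of $x$. Members of $\mathcal H$ extend to analytic functions that vanish at infinity. If such a function is constant along one direction on an open set, it is zero. Hence $w^*\notin\mathcal H$; see Steinwart, Hush and Scovel (2006) for the case of constants. Under Assumption 3, the weighted mean is efficient on $\mathcal H$. By Proposition 1, however, linear rules are not evaluated uniformly at the root-$n$ rate, even in a randomized trial.

## 6 Conclusion

At their usual tuning, KCB weights leave an imbalance of fixed size, and its direction decides between efficiency and bias. Treatment rules are more exposed to this imbalance than smooth means are. The kernel (5) lets dimension reduction limit the exposure.

Our results concern fixed kernels and deterministic tuning. They do not cover $\lambda_1=o(n^{-1})$, and Theorems 3 and 4 omit the leading eigenfunction case. Theorem 5 concerns exact value maximization with a given subspace. We do not analyze the hinge relaxation or the effect of estimating $B$.

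# Supplementary Material

## S1 Proof of Theorem 1

### Step 1: The conjugate of the balance term

Let $\mathcal K_n$ be the span of $K_{X_1},\dots,K_{X_n}$. Projection onto $\mathcal K_n$ preserves values at the sample points and does not increase $\|\cdot\|$ or $|\cdot|_n$. Also, $\Omega_n$ is nondecreasing in $\alpha$. We may thus restrict both the supremum in (1) and the minimization of $J_n$ to $\mathcal K_n$, on which $\|\cdot\|_n$ is a norm.

For a linear functional $\Lambda$ on $\mathcal K_n$, put

$$
R(\Lambda)=\sup_{\|m\|_n=1}\{\Lambda(m)^2-\lambda_1|m|_n^2\}.
$$

This function is finite, convex and even. It is nonnegative because $|\cdot|_n$ vanishes at a leading eigenvector of $L_n$. By (2), the objective in (1) equals $R(I_w)+\lambda_2\mathbb P_nTw^2-\lambda_1/\hat\sigma$. For $r\ge0$,

$$
R(\Lambda)\le r\iff|\Lambda(m)|\le(\lambda_1|m|_n^2+r\|m\|_n^2)^{1/2}\text{ for all }m.\tag{S1}
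$$

A seminorm is the supremum of the linear functionals it dominates. Hence the convex conjugate of $R/(2\lambda_2)$ is

$$
\sup_{r\ge0}\Big\{(\lambda_1|f|_n^2+r\|f\|_n^2)^{1/2}-\frac r{2\lambda_2}\Big\}=\Omega_n(f).
$$

The supremum is attained where the square root equals $\max(\alpha,\beta)$. In particular, $\Omega_n$ is convex. Its formula gives

$$
\max(\alpha,\beta/2)\le\Omega_n\le\alpha+\beta/2.\tag{S2}
$$

### Step 2: Optimality

Since $\psi(y)\ge y-1/2$, (S2) shows that $J_n$ is coercive on $\mathcal K_n$. Let $\hat f$ be a minimizer. For any $w\succeq1$, the Fenchel–Young inequality gives

$$
\frac{R(I_w)}{2\lambda_2}+\frac12\mathbb P_nTw^2\ \ge\ -I_w(\hat f)-\Omega_n(\hat f)+\mathbb P_nT\{w\hat f-\psi(\hat f)\}=-J_n(\hat f).
$$

For $w=\psi'(\hat f)$, optimality of $\hat f$ says that $-I_w\in\partial\Omega_n(\hat f)$, so equality holds. This $w$ solves (1), and it is unique by strict convexity. If $\alpha(\hat f)>\beta(\hat f)$, then $\Omega_n=\alpha$ near $\hat f$, and differentiation gives (3). ∎

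## S2 Auxiliary lemmas

In this section the propensity score may vary with $n$, while the law of $X$ and $\eta$ stay fixed. We use three standard facts:

- $\|f\|_\infty\le\|f\|$;
- closed balls of $\mathcal H$ are compact in the supremum norm;
- $\|L_n-L\|_{\rm op}=O_p(n^{-1/2})$ on $\mathcal H$, by a Hilbert–Schmidt variance bound.

Call random elements $v_n\in\mathcal H$ *negligible* if $\|v_n\|=O_p(1)$ and $\|v_n\|_2=o_p(1)$. By the third fact, $\|v_n\|_n$ may replace $\|v_n\|_2$ in this definition.

**Lemma S1.** *Let $\xi_n(T,X)$ be uniformly bounded, with $\|P\xi_nK_X\|=o(n^{-1/2})$. Put $G_n=\sqrt n\,\mathbb P_n\xi_nK_X$. Then $\|G_n\|=O_p(1)$. For each $\epsilon>0$ there is $M$ such that, for large $n$, with probability at least $1-\epsilon$,*

$$
|\langle G_n,f\rangle|\le\epsilon\|f\|+M\|f\|_n\quad\text{for all }f\in\mathcal H.
$$

*If $v_n$ is negligible, then $\langle G_n,v_n\rangle\to_p0$, and $Ev_n\to_p0$ for every fixed compact operator $E$ from $\mathcal H$ to a Hilbert space.*

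*Proof.* The operator $L$ is injective on $\mathcal H$ and has trace at most one. It therefore has an orthonormal eigenbasis $(e_j)$, with decreasing positive eigenvalues satisfying $\sum_j\sigma_j\le1$. Let $\Pi_k$ project onto the first $k$ eigenvectors. Then

$$
\mathbb E\|G_n-\Pi_kG_n\|^2\le C\sum_{j>k}\sigma_j+o(1),\qquad
\sqrt{\sigma_k}\,\|\Pi_kf\|\le\|f\|_2\le\|f\|_n+\|L_n-L\|_{\rm op}^{1/2}\|f\|.
$$

The first bound with $k=0$ gives $\|G_n\|=O_p(1)$. For the other claims, split $f$ into $\Pi_kf$ and the remainder and take $k$ large. For the last one, also use $\|E-E\Pi_k\|_{\rm op}\to0$. ∎

Let $D(y,z)=\psi(y)-\psi(z)-\psi'(z)(y-z)$. Since $\psi''=1_{(1,\infty)}$ almost everywhere,

$$
\tfrac12\{\psi'(y)-\psi'(z)\}^2\le D(y,z)\le\tfrac12(y-z)^2,\qquad
|y-z|\le\epsilon+D(y,z)/\epsilon\quad(0<\epsilon\le z-1).\tag{S3}
$$

For a bounded function $w_0\ge1$, and up to a term free of $f$,

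$$
J_n(f)=\mathbb P_n(Tw_0-1)f+\mathbb P_nTD(f,w_0)+\Omega_n(f).\tag{S4}
$$

From now on, $N=1+\|\hat f\|$.

**Lemma S2.** *Let $w_0$ be a fixed bounded function with $\inf w_0>1$. If $\mathbb P_nTD(\hat f,w_0)=o_p(N)$, then $\|\hat f-w_0\|_2=o_p(N)$.*

*Proof.* By (S3), $\mathbb P_nT|\hat f-w_0|/N\to_p0$. The class $\{T|v-tw_0|:\|v\|\le1,\ 0\le t\le1\}$ is totally bounded in the supremum norm, so it obeys a uniform law of large numbers. Overlap then gives $P|\hat f-w_0|/N\to_p0$. Since $(\hat f-w_0)/N$ is uniformly bounded, it also tends to zero in $L^2$. ∎

The next proof uses the familiar argument from regularization theory that weak convergence and an upper bound on norms imply strong convergence.

**Lemma S3.** *Suppose Assumption 3 holds, $w_0\in\mathcal H$ is fixed, $\inf w_0>1$, and $\|L(\pi w_0-1)\|=o(n^{-1/2})$. Then $\|\hat f-w_0\|\to_p0$ and $\mathbb P_nT(\hat w-w_0)^2=o_p(n^{-1/2})$.*

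*Proof.* Apply Lemma S1 to $\xi_n=Tw_0-1$. By (S2), (S4) and $J_n(\hat f)\le J_n(w_0)$,

$$
\mathbb P_nTD(\hat f,w_0)+\sqrt{\lambda_1}\,|\hat f|_n\le\sqrt{\lambda_1}\,|w_0|_n-n^{-1/2}\langle G_n,\hat f-w_0\rangle+o(n^{-1/2}).\tag{S5}
$$

The right side is $o_p(N)$, so $(\hat f-w_0)/N$ is negligible by Lemma S2. Thus $\|\hat f\|_n\le\|w_0\|_n+o_p(N)$. Lemma S1 and (S5) give $|\hat f|_n\le|w_0|_n+o_p(N)$.

By (2), $\|\hat f\|\le\|w_0\|+o_p(N)$. Hence $N=O_p(1)$, the difference $\hat f-w_0$ is negligible, and

$$
\|\hat f-w_0\|^2=\|\hat f\|^2-\|w_0\|^2-2\langle w_0,\hat f-w_0\rangle\le o_p(1).
$$

Substituting this in (S5) and using (S3) proves the second claim. ∎

## S3 Proof of Theorem 2

### Step 1: The case $\ell=0$

Use (S4) with $w_0=w^*$, and Lemma S1 with $\xi=Tw^*-1$. For fixed $f\in\mathcal H$, the right side of (S4) is at most $\|f-w^*\|_2^2/2+o_p(1)$. Density of $\mathcal H$ therefore yields

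$$
\mathbb P_nTD(\hat f,w^*)+\sqrt{\lambda_1}\,|\hat f|_n\le n^{-1/2}|\langle G_n,\hat f\rangle|+o_p(1).\tag{S6}
$$

The right side is $o_p(N)$, so Lemma S2 gives

$$
\|\hat f-w^*\|_2=o_p(N).\tag{S7}
$$

Consequently $\hat f/(N+n^{1/4})$ is negligible. By (2), this implies $N+n^{1/4}=O_p(|\hat f|_n+n^{1/4})$. Lemma S1 and $\liminf n\lambda_1>0$ now bound the right side of (S6) by $o_p(1)\{1+\sqrt{\lambda_1}|\hat f|_n\}$. Therefore

$$
\mathbb P_nTD(\hat f,w^*)+\sqrt{\lambda_1}\,|\hat f|_n=o_p(1),\tag{S8}
$$

and (S3) gives the conclusion.

### Step 2: The case $\ell>0$

Put $f_\ell=(1-\pi w_\ell)/\ell$. It equals $1/(\pi+\ell)$ where $\pi+\ell\le1$, and is below one elsewhere. Thus $\psi'(f_\ell)=w_\ell$. The variable $\xi=Tw_\ell+\ell f_\ell-1$ is bounded and has conditional mean zero given $X$. Up to a term free of $f$,

$$
J_n(f)=\mathbb P_n\xi f+\mathbb P_nTD(f,f_\ell)+\frac\ell2\|f-f_\ell\|_n^2+\Big\{\Omega_n(f)-\frac\ell2\|f\|_n^2\Big\}.\tag{S9}
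$$

The inequality $J_n(\hat f)\le J_n(0)$ implies $\Omega_n(\hat f)\le\|\hat f\|_n$. By (S2), both $\|\hat f\|_n$ and $\alpha(\hat f)$ are at most $2/\lambda_2$. Hence $\hat f/\sqrt n$ is negligible, and $\mathbb P_n\xi\hat f=o_p(1)$ by Lemma S1.

By (S2), the term in braces is at least $-o(1)$ at $\hat f$. At a fixed $f\in\mathcal H$, the right side of (S9) is at most $(1+\ell)\|f-f_\ell\|_2^2/2+o_p(1)$. Density gives $\mathbb P_nTD(\hat f,f_\ell)=o_p(1)$, and (S3) finishes the proof. ∎

## S4 Proof of Theorem 3

### Step 1: The case $w^*\in\mathcal H$

Lemma S3 gives $\hat f\to_pw^*$ in $\mathcal H$. Thus $\sqrt n\,\alpha(\hat f)\to_pc|w^*|>0$, whereas $\sqrt n\,\beta(\hat f)\to_p0$. Formula (3) holds with probability tending to one, and its limit is as stated.

### Step 2: The case $w^*\notin\mathcal H$

By compactness, each closed ball of $\mathcal H$ is at positive $L^2$ distance from $w^*$. So (S7) implies that $\|\hat f\|\to_p\infty$ and that $\hat u=\hat f/\|\hat f\|$ is negligible. By (2), $|\hat f|_n/\|\hat f\|\to_p1$. Then (S8) and (S3) give $\|\hat f\|=o_p(\sqrt n)$ and $\mathbb P_nT|\hat f|=O_p(1)$.

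The symmetrization and contraction inequalities give

$$
\mathbb E\sup_{\|v\|\le1}\big|\mathbb P_n(T-\pi)|v(X)|\big|\le4n^{-1/2}.
$$

Therefore

$$
\eta\,\mathbb P_n|\hat f(X)|\le\mathbb P_nT|\hat f(X)|+O_p(n^{-1/2})\|\hat f\|=O_p(1).
$$

It follows that $\|\hat f\|_n^2\le\|\hat f\|_\infty\mathbb P_n|\hat f(X)|=O_p(\|\hat f\|)$, and so $\beta(\hat f)/\alpha(\hat f)\to_p0$. Again (3) applies. Since $\|L_n\hat u\|\le\|\hat u\|_n\to_p0$,

$$
\sup_{\|m\|\le1}\big|\sqrt nI_n(m)+c\langle\hat u,m\rangle\big|\to_p0.\tag{S10}
$$

For fixed $m$, Lemma S1 gives $\langle\hat u,m\rangle\to_p0$. ∎

## S5 Proof of Theorem 4

Throughout this section, $\xi=Tw^*-1$.

### Step 1: The limit when $w^*=Lq$

Put $\Delta=\hat f-w^*$ and $\hat\rho=\sqrt{\lambda_1}/|\hat f|_n$. We know that $\|\Delta\|\to_p0$ and $\hat\rho/\rho_n\to_p1$, where $\rho_n=c/(\sqrt n|w^*|)$. With probability tending to one, (3) holds and $\hat f>1$ everywhere, so that $\hat w=w^*+\Delta$.

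The operator $L_\pi e=L(\pi e)$ is positive and self-adjoint on $L^2(\pi\,dP)$. It is injective because $\mathcal H$ is dense. For $\rho>0$, write

$$
m=m_\rho+e_\rho,\qquad e_\rho=\rho(L_\pi+\rho)^{-1}m,\qquad m_\rho=L(\pi e_\rho)/\rho\in\mathcal H.
$$

The map $\rho\mapsto m_\rho$ is smooth in $\mathcal H$, and $\rho\,\partial_\rho e_\rho=\rho L_\pi(L_\pi+\rho)^{-2}m$. By the spectral theorem, $\|e_\rho\|_2+\|\rho\,\partial_\rho e_\rho\|_2\to0$ as $\rho\to0$.

The random seminorm

$$
U_n(e)=\sqrt n|\mathbb P_n\xi e|+\sqrt n\|(\mathbb P_n-P)TeK_X\|+\|e\|_n
$$

satisfies $\mathbb EU_n(e)\le C\|e\|_2$. Hence

$$
\mathbb E\sup_{\rho_n/2\le\rho\le2\rho_n}U_n(e_\rho)\le C\|e_{\rho_n}\|_2+C\int_{\rho_n/2}^{2\rho_n}\|\partial_\rho e_\rho\|_2\,d\rho\to0.
$$

At $\rho=\hat\rho$ we therefore have

$$
I_n(e_\rho)=\mathbb P_n\xi e_\rho+\langle\mathbb P_nTe_\rho K_X,\Delta\rangle=\rho\langle m_\rho,\Delta\rangle+o_p(n^{-1/2}).
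$$

By (3), $I_n(m_\rho)=-\rho\langle\hat f,m_\rho\rangle+\rho\,\mathbb P_n(\hat fm_\rho)/\hat\sigma$. When we add the two expressions, the terms $\rho\langle m_\rho,\Delta\rangle$ cancel. Since $\langle w^*,m_\rho\rangle=P(qm_\rho)$,

$$
I_n(m)=-\hat\rho\,\big\{P(qm_{\hat\rho})-\mathbb P_n(\hat fm_{\hat\rho})/\hat\sigma\big\}+o_p(n^{-1/2}).
$$

Both $\|e_{\hat\rho}\|_2$ and $\|e_{\hat\rho}\|_n$ tend to zero in probability, which gives the stated limit.

### Step 2: Reduction of the converse to equicontinuity

We use the Banach–Steinhaus theorem in the following form (Rudin, 1991, Theorem 2.5). A family of continuous linear maps between topological vector spaces is equicontinuous if it is pointwise bounded on a nonmeagre set.

The maps $m\mapsto\sqrt nI_n(m)$ are continuous from $L^2$ to the space of random variables under convergence in probability. Bounded sets in that space are the tight families. Suppose the set in the theorem is nonmeagre. Then

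$$
\sqrt nI_n(m_n)\to_p0\quad\text{for every deterministic sequence with }\|m_n\|_2\to0,\tag{S11}
$$

and there is $\delta>0$ such that $\Pr\{|\sqrt nI_n(m)|>1\}<1/2$ for all $n$ whenever $\|m\|_2\le\delta$.

If $w^*\in\mathcal H$, Theorem 3 then gives $|\Gamma(m)|\le\|m\|_2/\delta$ on $\mathcal H$. By the Riesz representation theorem, $Qw^*=Lq_0$ for some $q_0\in L^2$. Thus $w^*=L(q_0+w^*/\sigma)$, as required. It remains to rule out $w^*\notin\mathcal H$.

### Step 3: A deterministic sequence that violates (S11)

Suppose $w^*\notin\mathcal H$. Let $f_n$ minimize the continuous, convex and coercive function $P\{\pi D(f,w^*)\}+\sqrt{\lambda_1}\|f\|$ over $\mathcal H$. By density, the minimum tends to zero. By (S3), $w_n=\psi'(f_n)\to w^*$ in $L^2$ and $f_n\to w^*$ in $L^1$.

Compactness of balls gives $\|f_n\|\to\infty$. So $u_n=f_n/\|f_n\|$ satisfies $\|u_n\|_2^2\le P|u_n(X)|\to0$.

The first-order condition is $L(\pi w_n-1)=-\sqrt{\lambda_1}\,u_n$. Moreover, the norm of $\sqrt n(\mathbb P_n-P)T(w_n-w^*)K_X$ has second moment at most $\|w_n-w^*\|_2^2$. Hence, in $\mathcal H$,

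$$
\sqrt n\,\mathbb P_n(Tw_n-1)K_X=-cu_n+G_n+o_p(1).
$$

Put $v_n=(\hat f-f_n)/(\|\hat f\|+\|f_n\|)$, which is negligible. Because $\psi'$ is nondecreasing, $\mathbb P_nT(\hat w-w_n)v_n\ge0$. Using (S10) and Lemma S1,

$$
0\le-c\langle\hat u-u_n,v_n\rangle+o_p(1)=-c\{1-\langle\hat u,u_n\rangle\}+o_p(1).
$$

Therefore $\langle\hat u,u_n\rangle\to_p1$, and (S10) gives $\sqrt nI_n(u_n)\to_p-c$. This contradicts (S11). ∎

## S6 Proof of Proposition 1

Choose $s'\in(p/2+1,s)$. Extend each member of $\mathcal H$ to $W^s(\mathbb R^p)$ with minimal norm. This linear map is bounded by the closed graph theorem. Multiply the extension by a smooth compactly supported function equal to one on $\mathcal X$. By Rellich's theorem, we obtain a compact operator $E:\mathcal H\to W^{s'}(\mathbb R^p)$.

We now use the Fourier argument of Barron (1993). If $\mathcal X$ lies in the ball of radius $r$ about the origin, then on $\mathcal X$,

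$$
e^{i\omega^\top x}=e^{-i|\omega|r}+\int_{-r}^{r}i|\omega|e^{i|\omega|t}\,1\{\omega^\top x\ge t|\omega|\}\,dt.
$$

Write $\mathcal F$ for the Fourier transform. Fourier inversion and the Cauchy–Schwarz inequality give

$$
|I_n(F)|\le C\sup_S|I_n(1_S)|\int(1+|\omega|)|\mathcal FF(\omega)|\,d\omega\le C'\|F\|_{W^{s'}}\sup_S|I_n(1_S)|.
$$

Take $F=E\hat u$. Then $\|F\|_{W^{s'}}\to_p0$ by Lemma S1, whereas $\sqrt n|I_n(F)|\to_pc$ by (S10). ∎

## S7 Proof of Theorem 5

### S7.1 Part (a)

**Step 1: A confounder that the kernel barely sees.** We average over ridge functions with vanishing moments, as in ridgelet analysis (Candès, 1999). Averaging against a fixed linear method also underlies the lower bound of Barron (1993).

Let $\zeta_0$ be smooth, nonzero and supported in $[0,1]$, with $0\le\zeta_0\le1$. Define

$$
\zeta(y)=2^{-p}\sum_{j=0}^p(-1)^j\binom pj\zeta_0(y-j),\qquad r_{b,t,h}(x)=\zeta\Big(\frac{b^\top x-t}h\Big).
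$$

Then $|\zeta|\le1$ and $|\mathcal F\zeta(y)|\le\min(1,|y|^p)$. So $\Psi(y)=|\mathcal F\zeta(y)|^2y^{1-p}$ is at most $\min(1,y^{p+1})$ for $y>0$.

Let $F\in L^2(\mathbb R^p)$ have compact support. Plancherel's identity in $t$, the Fourier slice theorem and polar coordinates give

$$
\int_{\mathbb S^{p-1}}\!\int_{\mathbb R}\Big(\int r_{b,t,h}F\,dx\Big)^2dt\,db=Ch^{p+1}\int\Psi(h|\omega|)\,|\mathcal FF(\omega)|^2\,d\omega .
$$

Apply this to $e_j$ times the density of $X$, and sum over $j$. We have $\|Lr\|^2=\sum_j\{P(re_j)\}^2$ and $\sum_j\|e_j\|_2^2\le1$. Dominated convergence yields

$$
\int_{\mathbb S^{p-1}}\!\int_{\mathbb R}\|Lr_{b,t,h}\|^2\,dt\,db=o(h^{p+1})\qquad(h\to0).
$$

Fix $t_0>0$, to be specified in Step 2. If $M_n\to\infty$ slowly enough and $h_n=M_nn^{-1/(p+1)}$, then $h_n\to0$ and the last integral is $o(1/n)$. We can therefore choose $b_n$ and $|t_n|\le t_0$ such that $r_n=r_{b_n,t_n,h_n}$ satisfies $\|Lr_n\|=o(n^{-1/2})$.

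Set $\pi_n(a,x)=1/2+ar_n(x)/4$. Lemma S3 with $w_0=2$ applies in both arms. Since $p\ge3$,

$$
\|\hat w-2\|_n=o_p(n^{-1/4})=o_p(h_n).\tag{S12}
$$

**Step 2: The outcomes.** Let $\phi\ge0$ be smooth, radial, nonzero and supported in the ball of radius $1/2$. Put $\mu(x)=2^p\phi(2x)-\phi(x)$. Then $P\mu=0$ and $P(X\mu)=0$, while $\mu$ has positive integral over every hyperplane through the origin.

Choose $t_0$ so that these integrals stay bounded away from zero for hyperplanes within distance $2t_0$ of the origin. Let $S_n=\{x:b_n^\top x\le t_n+h_n\}$. Only the term $j=0$ of $\zeta$ contributes on $S_n$. Hence, for some $c_0>0$ and all large $n$,

$$
P(r_n\mu1_{S_n})\ge c_0h_n .
$$

With $\kappa=c_0/12$, define

$$
Y(a)=\mu(X)+a\tau_n(X),\qquad\tau_n(x)=-\kappa h_n(2+b_n^\top x).
$$

Then $-3\kappa h_n\le\tau_n\le-\kappa h_n$. The optimal rule is $d^*\equiv-1$, which is a threshold rule on the unit ball. The first three properties in (a) hold.

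**Step 3: The maximizer.** Let $\tilde X=(1,X^\top)^\top$. By (S12) and $P|r_n(X)|=O(h_n)$,

$$
\mathbb P_n\tilde X(\hat w-1)Y=P(\tilde X\tau_nr_n/2)+o_p(h_n)=o_p(h_n).
$$

Thus $\|\hat g\|_\infty=o_p(h_n)$ for each choice of $\hat g$. Halfspaces form a Vapnik–Chervonenkis class, and $\mathbb E[AY\mid X]=\mu r_n/2+\tau_n$. Using (S12) again, uniformly in $S$,

$$
\hat V_g(d_S)-\hat V_g(d^*)=\mathbb P_n\hat wA(Y-\hat g)1_S=P\{(r_n\mu+2\tau_n)1_S\}+o_p(h_n).
$$

The leading term is at least $c_0h_n/2$ at $S_n$. It is nonpositive whenever $S$ misses the ball of radius $1/2$. With probability tending to one, every maximizing halfspace therefore meets that ball, and so has probability at least $c_1=\Pr(X^{(1)}\ge1/2)>0$. Its regret is at least $2\kappa c_1h_n$. The argument also applies to thresholds on $b_n^\top x$, since they include $S_n$. ∎

### S7.2 Part (b)

**Step 1: Balance and size of the weights.** As in Wong and Chan (2018), we compare $\hat w$ with $w^*$. Apply Lemma S1 to $\xi_n=Tw^*-1$, with $2\epsilon^2<c^2$. Together with (2), this gives $R(I_{w^*})=O_p(1/n)$. Optimality in (1) then yields

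$$
R(I_n)+\lambda_2\mathbb P_nT\hat w^2=O_p(1/n).
$$

By (S1) and $\lambda_2\asymp n^{-1}$,

$$
\sup_{\|m\|\le1}|I_n(m)|=O_p(n^{-1/2}),\qquad\mathbb P_nT\hat w^2=O_p(1).\tag{S13}
$$

**Step 2: Smoothing a halfspace.** Fix a smooth, radial, compactly supported function $\phi$ on $\mathbb R^u$ that equals one on the unit ball. For a function $\vartheta$ on $\mathbb R$, a unit vector $b$ and $0<h\le1$, put

$$
\vartheta_h(v)=\phi(v)\,\vartheta\{(b^\top v-t)/h\}.
$$

If $\vartheta$ is smooth and compactly supported, Leibniz's rule gives $\|\vartheta_h\|_{W^k}\le Ch^{1/2-k}$ for integers $k\ge0$, uniformly in $b$ and $t$. Interpolation extends this bound to $k=s$.

Let $\chi$ increase smoothly from $0$ on $(-\infty,-1]$ to $1$ on $[1,\infty)$. The function $\chi(y)-\chi(y/2)$ has compact support. Telescope over the scales $h,2h,4h,\dots$ up to a scale in $(1/2,1]$. Since $s>1/2$, the resulting geometric sum gives $\|\chi_h\|_{W^s}\le Ch^{1/2-s}$.

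We regard these as functions of $x$ through $v=B^\top x$. The product theorem for kernels (Aronszajn, 1950) gives $\|F(B^\top\cdot)\,m\|\le C\|F\|_{W^s}\|m\|_{\mathcal H_0}$.

Choose a smooth compactly supported $\vartheta\ge1_{[-1,1]}$. For $S=\{x:b^\top B^\top x\ge t\}$, or its interior, we have $|1_S-\chi_h|\le\vartheta_h$ on $\mathcal X$. The weights are nonnegative, so

$$
|I_n(m1_S)|\le|I_n(m\chi_h)|+\|m\|_\infty\{I_n(\vartheta_h)+2\mathbb P_n\vartheta_h\}.
$$

Uniformly in $b$ and $t$, $\mathbb P_n\vartheta_h\le Ch+O_p(n^{-1/2})$, because $\vartheta_h$ is bounded and supported on a slab of width $O(h)$. Take $h=n^{-1/(2s+1)}$. By (S13) and $1\in\mathcal H_0$,

$$
\sup_S\ \sup_{\|m\|_{\mathcal H_0}\le1}|I_n(m1_S)|=O_p(n^{-1/2}h^{1/2-s}+h)=O_p(h).\tag{S14}
$$

**Step 3: The value.** With $S_a=\{d=a\}$,

$$
\hat V_g(d)-V(d)=\sum_{a=\pm1}\Big[I_{n,a}\{(\mu_a-\hat g)1_{S_a}\}+\mathbb P_n1(A=a)\hat w(Y-\mu_a)1_{S_a}+(\mathbb P_n-P)\mu_a1_{S_a}\Big].
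$$

By (S13), the coefficients of $\hat g$ are $O_p(1)$. So the first term is uniformly $O_p(h)$ by (S14).

For the second term, condition on the covariates and treatments. The rules induce at most $(n+1)^{u+1}$ partitions of the sample. Hoeffding's inequality, a union bound and (S13) give the uniform order $O_p\{(\log n/n)^{1/2}\}$.

The third term is uniformly $O_p(n^{-1/2})$. Since $2s+1>2$, the total is $O_p(h)$. The regret of a maximizer is at most twice this uniform error. ∎
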